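# An Efficient Conversion from Leave-One-Out Privacy to Differential Privacy, with Applications to Coherence-Adaptive PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private PCA is more accurate on incoherent matrices because no row that is actually present has much influence on the answer. We show that this principle holds, efficiently, for general Gibbs samplers. Given any prior and any losses, we construct an $(\epsilon,\delta)$-differentially private algorithm that reproduces the Gibbs distribution on every dataset whose leave-one-out Rényi privacy losses are at most a constant fraction of $\epsilon$. No assumption is made about absent rows or about removing several rows. The algorithm evaluates the partition function $\widetilde O(n)$ times, sometimes giving one row a negative weight. Without negative weights, $n^{\Omega(\log(1/\delta)/\epsilon)}$ evaluations are necessary. We obtain a polynomial-time rank-$k$ PCA algorithm that depends only on the top-$k$ leverage scores and has a dimension-free gap condition. We also obtain a convex optimization algorithm that competes with the best norm in hindsight.

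## 1 Introduction

For a data matrix $A=U\Sigma V^\top\in\mathbb R^{n\times d}$, principal component analysis (PCA) asks for the span of the first $k$ columns $V_k$ of $V$. Suppose that each row belongs to one person and has length at most $1$, and let $\Delta_k=\sigma_k^2-\sigma_{k+1}^2$. Dwork, Talwar, Thakurta and Zhang [DTTZ14] recover this span privately with $\sin^2$ error $\widetilde O(d/(\epsilon\Delta_k)^2)$.

Beginning with Hardt and Roth [HR12, HR13], a series of papers has improved on worst-case bounds when the singular vectors have small entries, that is, low *coherence*. For row-level privacy this was done by Nguyen, Ene and Nguyen [NEN26] for $k=1$, and by Le, Nguyen, Ene and Nguyen [LNEN26] for all $k$. Low coherence helps because a small amount of noise then hides every row of $A$.

However, differential privacy must also hide rows that are not in $A$, and coherence says nothing about those. To bridge this gap, [LNEN26] privately learn a warm start and a preconditioner, clip the rows, and prove that on good inputs nothing is clipped. These steps are specific to PCA, and they leave three gap conditions in the final theorem. Mean estimation and least squares have required their own constructions [BHS23, KDH23, BHH+24]. The known generic wrappers that need no additional data take exponential time [KL23, LRSS25]. This raises the following question.

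> If a sampler hides each row of the dataset at hand, can it be made differentially private efficiently, without changing its output on that dataset?

In this work, we answer the question positively for every exponential mechanism whose cost is a sum over rows, or more generally a convex function of the row weights.

### 1.1 Our contributions

Let $\pi$ be a prior on an output space $\Theta$. Each possible row $a$ has a loss $\ell_a:\Theta\to\mathbb R$. Each loss is bounded, but there need be no common bound. For a dataset $A=(a_1,\dots,a_n)$ and $w\in\mathbb R^n$, set
$$p_A\propto e^{-\sum_i\ell_{a_i}}\,\pi,\qquad \Phi(w)=\log\int e^{-\sum_i w_i\ell_{a_i}}\,d\pi .$$
The *exposure* of row $i$ at order $R$ is
$$\mathsf{ex}_i=\frac1R\log\ \mathbb E_{\theta,\theta'\sim p_A}\,e^{R(\ell_{a_i}(\theta)-\ell_{a_i}(\theta'))}=\frac{\Phi(\mathbf 1+Re_i)+\Phi(\mathbf 1-Re_i)-2\Phi(\mathbf 1)}{R}.$$
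It is at most the range of $\ell_{a_i}$, and it can be far smaller because outputs are weighted by their probability. Let $A-i$ denote $A$ without row $i$. Since $p_{A-i}\propto e^{\ell_{a_i}}p_A$, expanding the Rényi divergences gives
$$\mathsf{ex}_i=\tfrac{R-1}{R}\,D_R(p_{A-i}\,\|\,p_A)+D_{R+1}(p_A\,\|\,p_{A-i}).$$
So exposure is the leave-one-out Rényi privacy loss of the row.

**Theorem 1 (Conversion).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. There is an order $R=\Theta(\log(1/\delta)/\epsilon)$ and an algorithm with the following properties, for every prior and every family of losses.*

1. *It is $(\epsilon,\delta)$-differentially private on all datasets.*
2. *If $\max_i\mathsf{ex}_i\le\epsilon/200$, its output is within total variation distance $\delta$ of $p_A$.*
3. *It evaluates $\Phi$ to additive error $\epsilon/40$ at $O\big(n\log R\cdot\log(2+\max_i\mathsf{ex}_i/\epsilon)\big)$ points, and draws at most one Gibbs sample.*

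For $\delta\le\epsilon^2/40$, both the order $R$ and the threshold $\epsilon/200$ are optimal up to constant factors (Proposition 14). We have not optimized the constants.

Our first application is to PCA. Define
$$\mathrm{lev}_k=\max_i\|e_i^\top U_k\|_2^2,\qquad \mathcal H_k=\sum_{j>k}\frac1{\sigma_k^2-\sigma_j^2}+\sum_{l\le k}\frac1{\sigma_l^2-\sigma_{k+1}^2}\ \le\ \frac d{\Delta_k}.$$

**Theorem 2 (PCA).** *Let $n\ge d>k$, $J=\lceil\log_2n\rceil+1$ and $K=\log(8J/\delta)$. There is an absolute constant $C$ and a polynomial-time $(\epsilon,\delta)$-differentially private algorithm, with input only $A,k,\epsilon,\delta$, for which the following holds. If the rows have length at most $1$ and $\Delta_k\ge C(K+\sqrt{kK})/\epsilon$, then with probability at least $1-\delta$ it outputs $\widehat X\in\mathbb R^{d\times k}$ with orthonormal columns and*
$$\big\|(I-\widehat X\widehat X^\top)V_k\big\|_2^2\le \frac{CK}{\epsilon^2}\cdot\frac{\sigma_k^2\,\mathrm{lev}_k}{\Delta_k}\left(\mathcal H_k+\frac{K+\log d}{\Delta_k}\right).$$

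Our second application shows that a preconditioner never has to be learned. It is enough that one exists.

**Theorem 3 (Best norm in hindsight).** *Let $\Theta\subset\mathbb R^d$ be a convex body and let the losses be continuous and convex. Write $F=\sum_i\ell_{a_i}$, $F^*=\min_\Theta F$ and $K=\log(8/\delta)$. For every $\Gamma>0$ there is an $(\epsilon,\delta)$-differentially private algorithm with the following guarantee. Suppose that in some norm, which may depend on the data and is not given to the algorithm,*

- *each $\ell_{a_i}$ is $g$-Lipschitz, and*
- *$F$ is $1$-strongly convex on $\{F\le F^*+\Gamma\}$.*

*If $\Gamma\ge Cg^2(d+K)K/\epsilon^2$, then the output satisfies $F(\widehat\theta)\le F^*+\Gamma$ with probability at least $1-\delta$.*

*Suppose also that $\Theta$ is a Euclidean ball of radius $D$ and that $\ell_a(\theta)=\varphi_a(\langle x_a,\theta\rangle)$ with $\varphi_a$ convex and $1$-Lipschitz. Then the running time is polynomial in $n$, $d$, $1/\epsilon$, $K$ and $D\max_i\|x_{a_i}\|_2/\Gamma$.*

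Finally, the negative weights in Theorem 1 account for an exponential speedup. The query model is defined in Appendix E.

**Theorem 4 (Lower bound).** *Let $\delta\le\epsilon/20$, $s=\lfloor\epsilon^{-1}\log(\epsilon/4\delta)\rfloor$, $R\ge1$ and $n\ge\max\{20R,s\}$. Suppose that a black-box conversion is $(\epsilon,\delta)$-differentially private, and that its output is within total variation distance $1/4$ of $p_A$ whenever all exposures at order $R$ are at most $\epsilon/200$. If it queries only nonnegative weight vectors, then it needs at least $\frac18(n/40R)^s$ queries.*

### 1.2 Comparison with prior works

| Algorithm | $\sin^2$ error | Required gap |
|---|---|---|
| [DTTZ14] | $\dfrac{d}{\epsilon^2\Delta_k^2}$ | $\dfrac{\sqrt d}{\epsilon}$ |
| [NEN26], $k=1$ | $\dfrac{(\min\{n,d\sigma_1^2\}+d\Delta_1+\sigma_1^4/\Delta_1)\,\mathrm{lev}_1}{\epsilon^2\Delta_1^2}$ | $\left(\dfrac{\sigma_1+\sigma_1^2\sqrt{\mathrm{lev}_1}}{\epsilon}\right)^{2/3}$ |
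| [LNEN26] | $\dfrac{dk\sigma_k^2\Vert U\Vert_\infty^2+1}{\epsilon^2\Delta_k^2}$ | $\dfrac{\sqrt d}{\epsilon}+\left(\dfrac{\sigma_k\sqrt k+k\sigma_k^2\Vert U\Vert_\infty}{\epsilon}\right)^{2/3}$ |
| Theorem 2 | $\dfrac{(\min\{n,d\sigma_k^2\}+d\Delta_k)\,\mathrm{lev}_k}{\epsilon^2\Delta_k^2}$ | $\dfrac{\sqrt k}{\epsilon}$ |

*Table 1. Row-level guarantees for deterministic inputs, without logarithmic factors. Here $\|U\|_\infty=\max_{ij}|U_{ij}|$. The last row also uses $\mathcal H_k\le 2n/(\sigma_k^2\Delta_k)+2d/\sigma_k^2$, which holds because at most $2n/\sigma_k^2$ of the $\sigma_j^2$ exceed $\sigma_k^2/2$.*

**Comparison for PCA.** We have $\mathrm{lev}_k\le k\|U\|_\infty^2$, $\sigma_k^2\mathrm{lev}_k\le1$ and $\Delta_k\le\sigma_k^2$. Hence, up to logarithms, Theorem 2 is at least as strong as each earlier row of Table 1 in both columns. Its error does not involve the trailing left singular vectors.

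For example, let $\sigma_k^2$ and $\Delta_k$ be $\Theta(n/d)$ and let $\|U\|_\infty^2=\widetilde O(1/n)$. Theorem 2 gives small error from $n=\widetilde O(d\sqrt k/\epsilon)$ rows, whereas [LNEN26] require $n=\widetilde\Omega(d^{3/2}/\epsilon)$. The power methods are much faster than our algorithm, and we do not claim that the remaining $\sqrt k$ in the gap is necessary.

**Comparison with general conversions.** Generalized propose-test-release [RZW23] measures the privacy loss against all neighbors, including those that add an arbitrary row. It also needs a private test, designed for each application. Theorem 1 looks only at the rows present, and it supplies the test. The wrapper of [LRSS25] for deterministic statistics also looks only at the rows present, but it makes $n^{\Theta(\log(1/\delta)/\epsilon)}$ queries on subsets of the data. By Theorem 4, queries on subsets remain this expensive even for Gibbs samplers.

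**Comparison for convex optimization.** Excess loss $O(g^2d\log(1/\delta)/\epsilon^2)$ is known when the norm is public and the hypotheses hold for every possible dataset [GLL22, GLL+23]. In the Euclidean case it is optimal up to the logarithm [BST14]. For $d\ge K$, Theorem 3 gives the same bound with neither assumption.

As an example, take logistic regression with a design matrix $X$ of full column rank, and suppose $\nabla^2F\succeq cX^\top X$ on the sublevel set. In the norm $\sqrt c\,\|X\theta\|_2$, the value $g^2$ is the largest leverage score of $X$ divided by $c$. The accuracy therefore depends on the coherence of $X$ and not on its condition number.

### 1.3 Our approach and techniques

The natural plan is to down-weight exposed rows and then sample. The difficulty is that exposure is measured under a distribution that the bad rows help to determine. One bad row can move that distribution to a region where every row looks exposed. Privacy requires that adding this row change the final weights by only $O(1)$ in $\ell_1$.

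**A local norm.** For a level $L$, take as unit ball the set of $u$ with $\Phi(w+u)+\Phi(w-u)-2\Phi(w)\le L$. We show that moving $w$ by $\eta$ in the resulting seminorm changes the seminorm by a factor $1\pm6\eta$. No smoothness is needed. For additive losses these balls are slices of Macbeath regions, and the statement is a form of their classical containment property [ELR70]. We give a direct proof that covers all convex costs.

**Lowering the level.** At a high enough level, every row is short in the local norm, however bad it is. Halving the level at most doubles each length. We therefore halve the level repeatedly, and fade out each row as soon as it becomes moderately long. A row that still has weight is always short, so changing its weight barely affects the lengths of the others.

**Stable weights.** In each round we count long rows along a ladder of thresholds. We take this device, and its combination with soft weights, from Brown, Hopkins and Smith [BHS23]. If few rows are long, the weight update does not amplify differences between neighboring runs. The runs stay within constant $\ell_1$ distance for any number of rounds, so a single private test suffices.

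**Analysis technique for PCA.** We use the exponential mechanism over complex subspaces. In suitable coordinates it is exactly a Gaussian matrix conditioned to have spectral norm at most $1$. Its variances are proportional to $1/(\sigma_l^2-\sigma_j^2)$, which has the effect of the preconditioner in [LNEN26].

## 2 Preliminaries

**Differential privacy.** Two datasets are neighbors if they differ in one row. An algorithm is $(\epsilon,\delta)$-DP if, for all neighbors, the probabilities $p,p'$ of any output event satisfy $p\le e^\epsilon p'+\delta$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. We count real arithmetic operations, allow exact eigendecompositions, and do not treat the running time as an output.

**Convex costs.** A *signed dataset* is a finite formal sum $\mu=\sum_iw_i[a_i]$ with real coefficients. We write $\mu\ge0$ if the coefficients are nonnegative, and identify $A$ with $\sum_i[a_i]$. A *cost* is a real function $f(\mu,\theta)$ that is convex in $\mu$ and measurable in $\theta$. For $\mu\ge0$ and signed $u$, define
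$$p_\mu\propto e^{-f(\mu,\cdot)}\pi,\qquad \Psi_\mu(u)=\log\mathbb E_{\theta\sim p_\mu}e^{f(\mu+u,\theta)-f(\mu,\theta)},\qquad G_\mu(u)=\Psi_\mu(u)+\Psi_\mu(-u).$$
We assume that every $p_\mu$ is well defined and every $\Psi_\mu(u)$ is finite. This holds whenever $\pi$ is finite and each $f(\mu,\cdot)$ is bounded.

The exposure of row $i$ is $\mathsf{ex}_i=G_A(R[a_i])/R$. For additive costs $f=\sum_iw_i\ell_{a_i}$, this agrees with Section 1.1, and $G_\mu$ is a second difference of $\Phi$. A non-additive example is the Gaussian mechanism, with $f=\|\theta-\sum_iw_ia_i\|_2^2/2\sigma^2$ and $\mathsf{ex}_i=2R\|a_i\|_2^2/\sigma^2$.

**Local norms.** By Hölder's inequality, $\Psi_\mu$ is convex. So $G_\mu$ is convex and even, and $G_\mu(0)=0$. For $L>0$,
$$\|u\|_{\mu,L}=\inf\{s>0:G_\mu(u/s)\le L\}$$
is therefore a seminorm, and $\|u\|_{\mu,L}\le1$ exactly when $G_\mu(u)\le L$. Convexity also gives
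$$\|u\|_{\mu,L/c}\le c\,\|u\|_{\mu,L}\qquad(c\ge1).\tag{1}$$

## 3 Our Algorithm

The algorithm takes a list of costs $f_1,\dots,f_J$ in order of preference, such as one cost at increasing temperatures. Theorem 1 uses $J=1$. Set
$$K=\log\frac{8J}\delta,\qquad m=\left\lceil\frac{128K}\epsilon\right\rceil,\qquad R=6000m,\qquad L=\frac{\epsilon R}{200}.$$
Thus $\mathsf{ex}_i\le\epsilon/200$ means $G_A(R[a_i])\le L$.

> **Algorithm 1. Stable reweighting for one cost**
>
> 1. Set $w=\mathbf 1$ and $S=0$. Choose an integer $T\ge0$ with $G_A(R[a_i])\le2^TL$ for all $i$.
> 2. For $t=T,T-1,\dots,0$:
>    - (a) Let $\mu=\sum_iw_i[a_i]$ and $\rho_i=R\,\|[a_i]\|_{\mu,2^tL}$. Compute $\widehat\rho_i$ within $1/(8m)$ of $\max\{1,\min\{5,\rho_i\}\}$.
>    - (b) Let $N=\min\big\{m,\ \min_{s\in\{0,\dots,m\}}\big(s+\#\{i:\widehat\rho_i>2+s/m\}\big)\big\}$ and $S=\max\{S,N\}$. If $N=m$, return $(m,\bot)$.
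>    - (c) Set $w_i=\max\{0,\min\{1,4-\widehat\rho_i\}\}$ for all $i$.
> 3. Return $(S,\mu)$, where $\mu$ is the value from step (a) of round $t=0$.

> **Algorithm 2. Main algorithm**
>
> 1. For each $j\le J$, run Algorithm 1 with cost $f_j$ to obtain $(S_j,\mu_j)$.
> 2. Draw independent $\xi_0\sim\mathrm{Lap}(8/\epsilon)$ and $\xi_1,\dots,\xi_J\sim\mathrm{Lap}(16/\epsilon)$. Select the first $j$ with $S_j+\xi_j\le m/2+\xi_0$.
> 3. If there is no such $j$, or if $\mu_j=\bot$, output $\bot$. Otherwise output $j$ and a sample from $p_{\mu_j}$ under cost $f_j$.

**Theorem 5.** *Algorithm 2 is $(\epsilon,\delta)$-DP. Suppose that all exposures under $f_{j^*}$ are at most $\epsilon/200$. Then the output is within total variation distance $\delta/2$ of a mixture of distributions of the following form: an index $j\le j^*$, together with a sample from $p_\mu$ under $f_j$. Here $\mu=\sum_iw_i[a_i]$ with $w\in[0,1]^n$, fewer than $m$ weights differ from $1$, and $\mu=A$ if $j=j^*$.*

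**Privacy analysis.** We show that $S_j$ has sensitivity $2$, and that neighboring runs that do not return $\bot$ end at local distance $O(1/R)$. The first fact makes the selection private. The second makes the sample private.

**Utility analysis.** If all exposures are small, no weight ever changes. To apply the theorem, one only has to bound the exposures on the given dataset.

Appendix B proves Theorems 5 and 1. Appendices C, D and E prove Theorems 2, 3 and 4.

## 4 Related work

**Data-dependent privacy.** Per-instance privacy is due to Wang [Wan19], and propose-test-release to Dwork and Lei [DL09]. Individual privacy filters [FZ21] account for per-row losses across a sequence of released steps. Borgs, Chayes, Smith and Zadik [BCSZ18] extend a pure DP algorithm from a set of inputs to all inputs, without a guarantee of efficiency.

**Stable filters.** Efficient filters are known for pairwise closeness [TCK+22], and for leverage scores and residuals [BHS23, KDH23, BHH+24]. Their analyses use the structure of the particular statistic. Ours uses only convexity in the weights.

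**Black-box wrappers.** Upper and lower bounds appear in [KL23, LRSS25, BLMS26]. Our lower bound adapts the idea in [LRSS25] of hiding a few bad rows. We add decoy outputs to defeat queries with large or fractional weights.

**Gibbs samplers.** The standard privacy analyses assume a range or Lipschitz bound for all possible rows [MT07, WFS15, MASN16, GLL22]. For PCA, the exponential mechanism appears in [CSS13, KT13], and its complex version in [LMV21]. Yun and Dudeja [YD25] study the real version asymptotically, and describe its noise by an anisotropic Gaussian approximation.

**Other settings for PCA.** d'Orsi and Novikov [dN26] obtain dependence on rank-$k$ coherence under a different adjacency relation. The recent results [DS26, EN26, GKTY26] concern random samples.

## A Main Tools

Besides Weyl's inequality, Cauchy interlacing and Ky Fan's maximum principle, we use the following results.

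**(T1) AboveThreshold** [DR14, Theorem 3.23]. If each $S_j$ changes by at most $2$, then the probability of each outcome of step 2 of Algorithm 2 changes by a factor of at most $e^{\epsilon/2}$.

**(T2) Group privacy.** If two datasets differ in $s$ rows, the event probabilities of an $(\epsilon,\delta)$-DP algorithm satisfy $p\le e^{\epsilon s}(p'+\delta/\epsilon)$.

**(T3) Brascamp–Lieb** [BL76]. For a density proportional to $e^{-W}$ on a convex set, with $\nabla^2W\succeq I$, every smooth $\phi$ satisfies $\mathrm{Var}(\phi)\le\mathbb E\|\nabla\phi\|_2^2$.

**(T4) Prékopa–Leindler** (see [BL76]). If nonnegative measurable functions on $\mathbb R^d$ satisfy $\phi_0(\frac{x+y}2)^2\ge\phi_1(x)\phi_2(y)$ for all $x,y$, then $(\int\phi_0)^2\ge\int\phi_1\int\phi_2$.

**(T5) Corners of unitary matrices** [Col05]. For $p+q\le d$, a $p\times q$ block $D$ of a Haar unitary $d\times d$ matrix has density proportional to $\det(I-D^*D)^{d-p-q}$ on $\{\|D\|_2\le1\}$. In particular, it is uniform when $p+q=d$.

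**(T6) Gaussian matrices** ([BvH16, Theorem 3.1] and Gaussian concentration). Let $Y$ have independent centered Gaussian entries and at most $d$ rows and columns. Suppose that each variance is at most $v_*$, and that the variances in each row and each column sum to at most $v$. Then $\|Y\|_2^2=O(v+v_*\log(d/\delta))$ with probability at least $1-\delta/4$.

**(T7) Log-concave computation** [LV06]. Let a convex body be given by a membership oracle, together with inner and outer balls whose radii have ratio $r$. Let $W$ be a convex function on it with range at most $B$. One can estimate $\log\int e^{-W}$ to within $\zeta$ with failure probability $\delta'$, and sample within total variation distance $\delta'$ from the density proportional to $e^{-W}$. The time is polynomial in the dimension, $r$, $B$, $1/\zeta$ and $\log(1/\delta')$.

## B Algorithm Analysis

### B.1 Privacy Analysis

We begin with two properties of the local norm.

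**Lemma 6.** *Let $\mu,\mu'\ge0$, $\Lambda>0$ and $0<\eta\le1/12$. If $\|\mu'-\mu\|_{\mu,\Lambda}\le\eta$, then for every $u$,*
$$(1-6\eta)\|u\|_{\mu,\Lambda}\le\|u\|_{\mu',\Lambda}\le(1+6\eta)\|u\|_{\mu,\Lambda}.$$

*Proof.* We first prove an upper bound for any $\eta<1/4$. Write $\mu'=\mu+\eta v$, so that $G_\mu(v)\le\Lambda$. Let $h(u)=f(\mu+u,\theta)-f(\mu,\theta)$, which is convex in $u$ and vanishes at $0$. Expectations are over $\theta\sim p_\mu$. Put $s=1-3\eta$. Since $p_{\mu'}\propto e^{-h(\eta v)}p_\mu$,
$$\Psi_{\mu'}(su)=\log\mathbb E\,e^{h(\eta v+su)-2h(\eta v)}-\log\mathbb E\,e^{-h(\eta v)}.$$

Convexity gives
$$h(\eta v+su)\le\eta h(v)+sh(u),\qquad -h(\eta v)\le h(-\eta v)\le\eta h(-v).$$
By Hölder's inequality with weights $s,\eta,2\eta$, the first term is at most $s\Psi_\mu(u)+\eta\Psi_\mu(v)+2\eta\Psi_\mu(-v)$. By Cauchy–Schwarz, $-\log\mathbb Ee^{-h(\eta v)}\le\Psi_\mu(\eta v)\le\eta\Psi_\mu(v)$. Adding the resulting bounds for $u$ and $-u$ gives
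$$G_{\mu'}(su)\le sG_\mu(u)+4\eta G_\mu(v).$$
If $G_\mu(u)\le\Lambda$, the right side is at most $(1+\eta)\Lambda$. By (1) and homogeneity, for every $u$,
$$\|u\|_{\mu',\Lambda}\le\frac{1+\eta}{1-3\eta}\|u\|_{\mu,\Lambda}\le\frac{\|u\|_{\mu,\Lambda}}{1-4\eta}.\tag{2}$$

For $\eta\le1/12$, this gives the upper bound of the lemma. It also gives $\|\mu-\mu'\|_{\mu',\Lambda}\le3\eta/2$. Applying (2) with the roles exchanged, and with $3\eta/2$ in place of $\eta$, gives the lower bound. ∎

**Lemma 7.** *If $\mu,\mu'\ge0$ and $\|\mu'-\mu\|_{\mu,L}\le\eta$ with $0<\eta\le1$, then $p_\mu(O)\le e^{\eta(L+K)}p_{\mu'}(O)+e^{-K}$ for every event $O$.*

*Proof.* With $v$ and $h$ as above,
$$\log\frac{dp_\mu}{dp_{\mu'}}=h(\eta v)+\log\mathbb Ee^{-h(\eta v)}\le\eta\big(h(v)+\Psi_\mu(-v)\big).$$
By Markov's inequality, $h(v)\le\Psi_\mu(v)+K$ outside a set of $p_\mu$-probability $e^{-K}$. Outside that set, the log-ratio is at most $\eta(G_\mu(v)+K)\le\eta(L+K)$. ∎

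Call a run of Algorithm 1 *valid* if $T$ and all the $\widehat\rho_i$ meet their stated requirements. The next two lemmas hold for all valid runs, whatever the approximation errors are.

**Lemma 8.** *At step (a) of every round of a valid run, fewer than $m$ weights are below $1$, and every row with $w_i>0$ has $\rho_i\le12$.*

*Proof.* In round $T$, all weights equal $1$ and all $\rho_i\le1$. Assume the claim in round $t$, and suppose that this round has $N<m$. Let $w^+$ be the new weights and $\mu^+$ the corresponding signed dataset.

Since $N<m$, fewer than $m$ rows have $\widehat\rho_i>3$. So fewer than $m$ of the $w_i^+$ are below $1$, and fewer than $2m$ weights change.

A row with $w_i^+>0$ has $\widehat\rho_i<4$, and hence $\rho_i<5$. A row whose weight changes has $w_i>0$ or $w_i^+>0$, and in both cases $\rho_i\le12$. The triangle inequality gives
$$\|\mu^+-\mu\|_{\mu,2^tL}\le24m/R=1/250.$$
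By Lemma 6 and (1), every row with $w_i^+>0$ satisfies
$$R\,\|[a_i]\|_{\mu^+,2^{t-1}L}\le2\,(1+6/250)\cdot5\le12.\qquad∎$$

**Lemma 9.** *Let valid runs on neighbors $A,A'$ return $(S,\mu)$ and $(S',\mu')$. Then $|S-S'|\le2$. If $S,S'<m$, then $\|\mu'-\mu\|_{\mu,L}\le50/R$.*

*Proof.* Say the datasets differ in row $n$. A valid run can be extended by prepending rounds at higher levels. In those rounds all $\rho_i\le1$, so $N=0$ and $w$ stays equal to $\mathbf 1$. We may therefore assume that both runs use the same $T$.

We claim that at the start of every round reached by both runs,
$$\sum_{i<n}|w_i-w_i'|\le1.\tag{3}$$
This holds in round $T$. Assume it in round $t$, and take all norms at level $2^tL$.

Let $\nu=\sum_{i<n}\min\{w_i,w_i'\}[a_i]$. The difference $\mu-\nu$ is a nonnegative combination of rows with $w_i>0$, and its coefficients sum to at most $2$. The same holds for $\mu'-\nu$ in the other run. By Lemma 8,
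$$\|\mu-\nu\|_\mu\le24/R,\qquad\|\mu'-\nu\|_{\mu'}\le24/R.\tag{4}$$
By Lemma 6, $\|\cdot\|_\nu$ is within a factor $1\pm144/R$ of each of $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu'}$. After truncation to $[1,5]$, such a factor changes a number by at most $720/R$. Hence, for $i<n$,
$$|\widehat\rho_i-\widehat\rho_i'|\le\frac{1440}R+\frac1{4m}\le\frac1{2m}.\tag{5}$$

Suppose that $N<m$ and that the minimum is attained at $s$. Using $s+1$ in the other run, and allowing for row $n$, gives $N'\le N+2$. This inequality is trivial if $N=m$. By symmetry, $|N-N'|\le2$.

If both runs continue, then each has fewer than $m$ new weights below $1$. So the new weights differ at fewer than $2m$ indices $i<n$, and by (5) each difference is at most $1/(2m)$. This proves (3) for the next round.

If some run returns $\bot$, consider the first round in which this happens. Both values of $N$ in that round are at least $m-2$, so $S,S'\in[m-2,m]$. Otherwise $|S-S'|\le2$ follows by taking maxima over the rounds. In that case, (4) for $t=0$ gives
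$$\|\mu'-\mu\|_{\mu,L}\le\frac{24}R+\frac{1+144/R}{1-144/R}\cdot\frac{24}R\le\frac{50}R.\qquad∎$$

*Proof of privacy in Theorem 5.* Fix valid runs for all $J$ costs on neighbors $A$ and $A'$, and assume for now that the final sample is exact.

Let $\mathcal G$ be the event that all $|\xi_j|\le m/8$. It fails with probability at most $(J+1)e^{-K}\le\delta/4$. On $\mathcal G$, a selected index has $S_j\le3m/4\le m-3$. For each $j$ with $S_j\le m-3$, Lemma 9 gives $S_j'<m$. Since $50(L+K)/R\le\epsilon/2$, Lemmas 7 and 9 then give
$$p_{\mu_j}(O)\le e^{\epsilon/2}p_{\mu_j'}(O)+\delta/8\quad\text{for all }O.$$

Let $q_j$ and $q_j'$ be the probabilities of selecting $j$, and let $q_0$ and $q_0'$ be those of selecting nothing. By (T1), $q_j\le e^{\epsilon/2}q_j'$. For an output event $O$ with sections $O_j$,
$$\Pr_A[O]\le\frac\delta4+q_0\mathbf 1[\bot\in O]+\sum_{j:\,S_j\le m-3}q_j\,p_{\mu_j}(O_j)\le e^\epsilon\Pr_{A'}[O]+\frac{3\delta}8.$$
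This holds for every pair of valid runs, and so also for mixtures of them.

Now allow randomized numerical routines. Let the $r$-th evaluation fail with probability at most $\delta/(32r^2)$, and let the sampler have total variation error $\delta/16$. The output is then within $\delta/8$ of that of an ideal algorithm in which failed evaluations are corrected and sampling is exact. This adds at most $(1+e)\delta/8$ to the bound above, for a total below $\delta$. ∎

### B.2 Utility Analysis

*Proof of utility in Theorem 5.* For the cost $f_{j^*}$, we have $G_A(R[a_i])\le L\le2^tL$ for all $i$ and $t$. By induction, every round has $w=\mathbf 1$, all $\widehat\rho_i\le2$, and $N=0$. So $S_{j^*}=0$ and $\mu_{j^*}=A$.

On $\mathcal G$, the index $j^*$ passes the test. So some $j\le j^*$ is selected, and it has $S_j<m$. Lemma 8 describes its weights. The failure of $\mathcal G$ and the numerical errors contribute at most $\delta/4+\delta/8$. ∎

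### B.3 Overall runtime

Suppose that we can evaluate $G_\mu(r[a_i])$ to within $\epsilon/10$ for $0\le r\le R$. With $n$ evaluations we find a valid $T=O(\log(2+\max_i\mathsf{ex}_i/\epsilon))$.

To compute $\widehat\rho_i$, bisect over $x\in[1,5]$, comparing the estimate of $G_\mu(R[a_i]/x)$ with $2^tL$. The error of the estimate is at most $\zeta\,2^tL$, where $\zeta=\epsilon/(10L)=1/(300m)$. By (1), the comparison certifies either $\rho_i\le x(1+\zeta)$ or $\rho_i\ge x(1-\zeta)$. After $O(\log m)$ steps the interval has length at most $1/(16m)$, and $1/(16m)+5\zeta\le1/(8m)$.

Algorithm 1 thus makes $O(n(T+1)\log m)$ evaluations. For additive costs, each one is a second difference of $\Phi$, so accuracy $\epsilon/40$ for $\Phi$ suffices. Together with Theorem 5 for $J=1$, this proves Theorem 1. ∎

## C Application to PCA

Let $\Theta$ be the set of rank-$k$ orthogonal projectors on $\mathbb C^d$, and let $\pi$ be its unitarily invariant probability measure. For $\beta>0$ we use the losses $\ell_a(P)=-\beta\,a^\top Pa$. Then $p_A\propto e^{\beta\,\mathrm{tr}(MP)}\pi$ with $M=A^\top A$.

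### C.1 The sampler is a conditioned Gaussian

Let $M$ be any real symmetric matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We work in an eigenbasis of $M$ and split matrices into blocks of sizes $k$ and $d-k$. Indices $l$ and $j$ in sums range over $l\le k<j$. Let $P_\star$ be the projector onto the first block, and put $\mathcal E(P)=\mathrm{tr}\,M(P_\star-P)$. Since $\mathrm{tr}P=k$,
$$\mathcal E(P)=\sum_l(\lambda_l-\lambda_k)(1-P_{ll})+\sum_j(\lambda_k-\lambda_j)P_{jj}.\tag{6}$$
Because the two projectors have equal rank, $\|P-P_\star\|_2^2=\|P_{22}\|_2$.

**Lemma 10.** *For $P\sim\pi$, the matrix $Z=P_{21}P_{11}^{-1/2}$ is uniform on $\mathbb B=\{Z\in\mathbb C^{(d-k)\times k}:\|Z\|_2\le1\}$. Moreover,*
$$P_{11}=I-Z^*Z,\qquad P_{22}=ZZ^*,\qquad\mathcal E(P)=\sum_{l,j}(\lambda_l-\lambda_j)|Z_{jl}|^2.$$

*Proof.* Write $P=XX^*$, where $X=\binom CD$ consists of $k$ columns of a Haar unitary matrix. Almost surely $C$ is invertible. Then $W=(CC^*)^{-1/2}C$ is unitary and $Z=DW^*$. So $ZZ^*=DD^*=P_{22}$ and $Z^*Z=W(I-C^*C)W^*=I-P_{11}$. The formula for $\mathcal E$ follows from (6).

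Replacing $C$ by $QC$, for an independent Haar unitary $Q$, preserves the law of $X$. It replaces $Z$ by $D(QW)^*$, where $QW$ is Haar and independent of $D$. By (T5), $D$ is uniform on $\mathbb B$, and right multiplication by a unitary preserves this law. ∎

So $Z$ determines $P$. Under the Gibbs distribution, $Z$ has independent complex Gaussian entries with variances $1/(\beta(\lambda_l-\lambda_j))$, conditioned on $Z\in\mathbb B$.

### C.2 The exposure of a row

Assume $\lambda_k>\lambda_{k+1}$. For a real vector $a=(x,y)$, split as above, define
$$\gamma=\sum_{l,j}\frac{x_l^2y_j^2}{\lambda_l-\lambda_j},\qquad b_l=\sum_j\frac{y_j^2}{\lambda_l-\lambda_j},\qquad b_j=\sum_l\frac{x_l^2}{\lambda_l-\lambda_j}.$$
The numbers $b_l$ and $b_j$ together form a vector $b\in\mathbb R^d$. Write $a^\top(P-P_\star)a=c(P)+q(P)$, where
$$c(P)=2\,\mathrm{Re}\,y^\top P_{21}x,\qquad q(P)=y^\top P_{22}y-x^\top(I-P_{11})x.$$

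**Lemma 11.** *For every $P\in\Theta$, we have $|c(P)|\le2\sqrt{\gamma\,\mathcal E(P)}$ and $|q(P)|\le\|b\|_\infty\mathcal E(P)$.*

*Proof.* From $P^2=P$ we get $\sum_j|P_{jl}|^2\le1-P_{ll}$ and $\sum_l|P_{jl}|^2\le P_{jj}$. Splitting $\lambda_l-\lambda_j=(\lambda_l-\lambda_k)+(\lambda_k-\lambda_j)$ and using (6) gives
$$\sum_{l,j}(\lambda_l-\lambda_j)|P_{jl}|^2\le\mathcal E(P).$$
The first claim follows by Cauchy–Schwarz.

For the second, let $Y$ be the real vector of the real and imaginary parts of $\sqrt{\beta(\lambda_l-\lambda_j)}\,Z_{jl}$. Then $\beta\mathcal E=\|Y\|_2^2$, and $q=\|Z^*y\|_2^2-\|Zx\|_2^2$.

As a quadratic form in $Y$, $\beta\|Z^*y\|_2^2$ is a direct sum over the columns of $Z$. Its nonzero eigenvalues are the $b_l$, each taken twice. Likewise, $\beta\|Zx\|_2^2$ is a direct sum over the rows, and its nonzero eigenvalues are the $b_j$, each taken twice. Both forms are positive semidefinite, so
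$$\beta q=Y^\top BY\quad\text{with}\quad\|B\|_2\le\|b\|_\infty,\quad\|B\|_F^2\le2\|b\|_2^2.\tag{7}$$
This proves the claim when $P_{11}$ is invertible, and it extends to all $P$ by continuity. ∎

**Lemma 12.** *Let $M=A^\top A$. If $\|b\|_\infty\le1/(4R)$, then $G_A(R[a])\le R^2\,(4\beta\gamma+16\|b\|_2^2)$.*

*Proof.* We treat $c$ and $q$ separately. Expectations are under $p_A$.

*The term $c$.* We have $c(P)=\mathrm{tr}(EP)$, where $E$ has zero diagonal blocks and off-diagonal blocks $xy^\top$ and $yx^\top$. Let $\lambda_1'\ge\dots\ge\lambda_d'$ be the eigenvalues of $M+tE$. Interlacing with the two diagonal blocks gives $\lambda_l'\ge\lambda_l$ and $\lambda_j'\le\lambda_j$. By the unitary invariance of $\pi$, and because $0\le P_{rr}\le1$,
$$\mathbb E\,e^{t\beta c}=\frac{\int\exp(\beta\sum_{r=1}^d\lambda_r'P_{rr})\,d\pi}{\int\exp(\beta\sum_{r=1}^d\lambda_rP_{rr})\,d\pi}\le\exp\Big(\beta\sum_l(\lambda_l'-\lambda_l)\Big).$$
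By Ky Fan's principle and Lemma 11,
$$\sum_l(\lambda_l'-\lambda_l)=\max_P\big(t\,c(P)-\mathcal E(P)\big)\le t^2\gamma.$$
So $\log\mathbb Ee^{t\beta c}\le\beta t^2\gamma$ for all real $t$.

*The term $q$.* Let $\psi(t)=\log\mathbb Ee^{t\beta q}$. Then $\psi''(t)$ is the variance of $Y^\top BY$ under the density proportional to $e^{-Y^\top(I-tB)Y}$ on a symmetric convex set. For $|t|\le2R$, the potential has Hessian $2(I-tB)\succeq I$.

Under this density $Y$ is centered, and (T3) applied to linear functions shows that its covariance is at most $I$. Applying (T3) again and using (7) gives $\psi''(t)\le4\|B\|_F^2\le8\|b\|_2^2$. Hence $\psi(2R)+\psi(-2R)\le32R^2\|b\|_2^2$.

Finally, Cauchy–Schwarz gives
$$G_A(R[a])=\sum_\pm\log\mathbb Ee^{\pm R\beta(c+q)}\le\tfrac12\big(8\beta R^2\gamma+32R^2\|b\|_2^2\big).\qquad∎$$

### C.3 Proof of Theorem 2

Let $\omega=L/R^2=\Theta(\epsilon^2/K)$. Run Algorithm 2 on the $J$ costs given by the inverse temperatures
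$$\beta=2^{J-1}\omega/8,\quad 2^{J-2}\omega/8,\quad\dots,\quad\omega/8,$$
in this order. If it returns a projector $P$, let $\widehat X$ consist of the top $k$ eigenvectors of $\mathrm{Re}\,P$. If it returns $\bot$, output a fixed matrix. Privacy follows from Theorem 5.

**A temperature with small exposure.** Now $\lambda_r=\sigma_r^2$. Put $\chi=\sigma_k^2\mathrm{lev}_k/\Delta_k$. For $C$ large enough, the gap condition gives $\Delta_k\ge4R$ and $k/\Delta_k^2\le\omega/64$. We may also assume $\chi\mathcal H_k\le\omega/64$, since otherwise the claimed error bound exceeds $1$.

For a row $a_i=(x,y)$ we have $x_l^2=\lambda_lU_{il}^2$, and therefore
$$\sum_l\frac{x_l^2}{\lambda_l-\lambda_{k+1}}\le\frac{\lambda_k}{\Delta_k}\sum_lU_{il}^2\le\chi.$$
Since $\|a_i\|_2\le1$, it follows that
$$\gamma\le\chi,\qquad b_l\le1/\Delta_k,\qquad b_j\le\min\{\chi,\ 1/(\lambda_k-\lambda_j)\}.$$
Thus $\|b\|_\infty\le1/(4R)$ and $\|b\|_2^2\le k/\Delta_k^2+\chi\mathcal H_k\le\omega/32$. By Lemma 12, $G_A(R[a_i])\le L$ for all $i$ whenever $\beta\le\omega/(8\chi)$.

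We have $1/n\le\mathrm{lev}_k\le\chi\le1/\Delta_k\le1$. So the list contains a value in $[\omega/(16\chi),\,\omega/(8\chi)]$. By Theorem 5, at a cost of $\delta/2$ in probability, we may assume that $P$ is a Gibbs sample at some $\beta\ge\omega/(16\chi)$ for a matrix
$$M'=M-\sum_i(1-w_i)a_ia_i^\top,\qquad w\in[0,1]^n,\qquad\sum_i(1-w_i)\le m\le\Delta_k/2.$$
Let $P'$ be the top-$k$ projector of $M'$.

**Error from reweighting.** Write $\mathcal E=\mathcal E(P')$, defined with respect to $M$. By the optimality of $P'$ and Lemma 11,
$$0\le\mathrm{tr}\,M'(P'-P_\star)\le-\mathcal E+m\big(2\sqrt{\chi\mathcal E}+\mathcal E/\Delta_k\big).$$
So $\mathcal E\le16m^2\chi$. By (6),
$$\|P'-P_\star\|_2^2\le\mathrm{tr}P'_{22}\le\frac{\mathcal E}{\Delta_k}=O\Big(\frac{K^2\chi}{\epsilon^2\Delta_k}\Big).$$

**Error from sampling.** Apply Lemma 10 to $M'$, so that $\|P-P'\|_2=\|Z\|_2$. By Weyl's inequality, each eigenvalue of $M'$ lies in $[\lambda_r-m,\lambda_r]$. So before conditioning, $Z_{jl}$ has variance at most $2/(\beta(\lambda_l-\lambda_j))$. Each variance is at most $2/(\beta\Delta_k)$, and each row or column sum is at most $2\mathcal H_k/\beta$.

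Conditioning on $\|Z\|_2\le1$ can only decrease the upper tail of $\|Z\|_2$. Applying (T6) to the real and imaginary parts shows that, with probability at least $1-\delta/2$,
$$\|P-P'\|_2^2=O\Big(\frac{K\chi}{\epsilon^2}\Big(\mathcal H_k+\frac{\log(d/\delta)}{\Delta_k}\Big)\Big).$$

**Rounding.** Let $s=\|P-P_\star\|_2$. Since $P_\star$ is real, $\|\mathrm{Re}\,P-P_\star\|_2\le s$. By Weyl's inequality, $\|\widehat X\widehat X^\top-\mathrm{Re}\,P\|_2\le s$. So $\|(I-\widehat X\widehat X^\top)V_k\|_2\le2s$, and the two estimates above give the claimed bound.

**Running time.** Lemma 10 holds for every symmetric matrix, including $\sum_iw_ia_ia_i^\top$ with signed weights. In terms of the eigenvalues of that matrix,
$$\Phi(w)=\beta\sum_l\lambda_l+\log\int_{\mathbb B}e^{-\beta\mathcal E}\,dZ-\log\mathrm{vol}(\mathbb B).$$
The function $\beta\mathcal E$ is convex in $Z$, and its range is polynomially bounded for the weights that we query. The body $\mathbb B$ lies between Frobenius balls of radii $1$ and $\sqrt k$. So (T7) implements both evaluation and sampling in polynomial time. Exposures are at most $\beta=O(\epsilon n)$, so $T=O(\log n)$. ∎

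## D Application to convex optimization

We apply Theorem 5 with $J=1$, the uniform prior on $\Theta$, and the losses $\beta\ell_a$, where $\beta=4(d+K)/\Gamma$. Neither the norm nor $g$ enters the algorithm.

Shift $F$ so that $F^*=F(\theta^*)=0$, and let $\mathcal S=\{F\le\Gamma\}$. Strong convexity means that for $x,y\in\mathcal S$ and $t\in[0,1]$,
$$F(tx+(1-t)y)\le tF(x)+(1-t)F(y)-\tfrac12t(1-t)\|x-y\|^2.$$

**Lemma 13.** *Under the hypotheses of Theorem 3 on the norm, $p_A(\mathcal S^c)\le e^{-K}$. If $\Gamma\ge128R^2g^2$, then $G_A(R[a_i])\le\beta R^2g^2+\log4$ for every $i$.*

*Proof.* Convexity gives $F(\frac{\theta+\theta^*}2)\le F(\theta)/2$. A change of variables then yields $\mathbb Ee^{\beta F/2}\le2^d$ under $p_A$. So $p_A(\mathcal S^c)\le2^de^{-\beta\Gamma/2}\le e^{-K}$.

Let $X(\theta)=R\beta(\ell_{a_i}(\theta)-\ell_{a_i}(\theta^*))$. On $\mathcal S$, strong convexity gives $\|\theta-\theta^*\|\le\sqrt{2\Gamma}$. For $\theta\notin\mathcal S$, the point $\theta^*+\frac\Gamma{F(\theta)}(\theta-\theta^*)$ lies in $\mathcal S$. Hence, on all of $\Theta$,
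$$|X|\le R\beta g\sqrt{2/\Gamma}\,\max\{F,\Gamma\}\le\tfrac\beta8\max\{F,\Gamma\}.$$
Since $\beta\Gamma/4=d+K$, it follows that
$$\mathbb E[e^{\pm X}\mathbf 1_{\mathcal S^c}]\le2^de^{-3\beta\Gamma/8}\le\tfrac12e^{-\beta\Gamma/8}\le\mathbb E[e^{\pm X}\mathbf 1_{\mathcal S}].\tag{8}$$

On $\mathcal S$ we use Maurey's argument [Mau91]. For $x,y\in\mathcal S$ with $r=\|x-y\|$,
$$-\beta F(x)+X(x)-\beta F(y)-X(y)\le-2\beta F\big(\tfrac{x+y}2\big)-\tfrac\beta4r^2+\beta Rgr\le-2\beta F\big(\tfrac{x+y}2\big)+\beta R^2g^2.$$
By (T4), $\mathbb E[e^X\mathbf 1_{\mathcal S}]\,\mathbb E[e^{-X}\mathbf 1_{\mathcal S}]\le e^{\beta R^2g^2}$. By (8), removing the indicators costs a factor of at most $4$. ∎

*Proof of Theorem 3.* We have $R=O(K/\epsilon)$ and $R^2/L=O(K/\epsilon^2)$. For $C$ large enough, the assumption on $\Gamma$ therefore gives $\Gamma\ge128R^2g^2$ and $\beta R^2g^2\le L/2$. Also $\log4\le L/2$. By Lemma 13, every exposure is at most $\epsilon/200$. By Theorem 5, the output lies in $\mathcal S$ except with probability $\delta/2+e^{-K}\le\delta$.

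It remains to bound the running time for generalized linear losses. The final sample is from a log-concave density. Each evaluation of $\Phi$ integrates a log-concave function times a single factor $\exp(\pm r\beta\varphi_{a_i}(\langle x_{a_i},\theta\rangle))$ with $0\le r\le R$.

Cut $\Theta$ into $1+\lceil200R\beta D\|x_{a_i}\|_2/\epsilon\rceil$ slabs of equal width, orthogonal to $x_{a_i}$. On each slab, the exponent of the extra factor varies by at most $\epsilon/100$, so we replace it by a constant. Each slab is convex and contains a ball whose diameter is the slab's width. Integrating over each slab by (T7), with $\zeta=\epsilon/100$, and summing gives $\Phi$ to within $\epsilon/40$ in the stated time. ∎

## E Lower bound

### E.1 The order and the threshold

**Proposition 14.** *Let $\delta\le\epsilon/20$, let $R\ge1$ be an integer, and let $\tau>0$. Suppose that for every prior and family of losses, some $(\epsilon,\delta)$-DP algorithm is within total variation distance $\delta$ of $p_A$ whenever all exposures at order $R$ are at most $\tau$. Then $\tau<2\epsilon$ and $R+1\ge\epsilon^{-1}\log(\epsilon/6\delta)$.*

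*Proof.* Let $\Theta=\{0,1\}$ with the uniform prior. Rows are signs, and $\ell_a(\theta)=-\beta a\theta$.

Take $\beta=2\epsilon$ and $n=1$. Both datasets have exposure at most $2\epsilon$, and their Gibbs distributions are at total variation distance $\tanh\epsilon$. The outputs of a private algorithm are at distance at most $\tanh(\epsilon/2)+\delta$. Since $\tanh\epsilon-\tanh(\epsilon/2)\ge\epsilon/5>3\delta$, we must have $\tau<2\epsilon$.

Now take $n=R+1$ and let $\beta\to\infty$. On the two constant datasets, the exposures tend to $0$ and the Gibbs distributions tend to different point masses. By (T2), $1-2\delta\le e^{\epsilon n}(2\delta+\delta/\epsilon)$. This gives the second claim. ∎

### E.2 Nonnegative weights

A *black-box conversion* knows $\Theta$, $\pi$ and $n$, and accesses the data only by querying weight vectors $w$. The answer to a query consists of $\Phi(w)$ to within $\zeta$, and a sample within total variation distance $\zeta$ of the Gibbs distribution with weights $w$. The precision $\zeta>0$ may be any function of $n,R,\epsilon,\delta$. The guarantees must hold for every oracle of this precision. The algorithm of Theorem 1 has this form.

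*Proof of Theorem 4.* Let $\Theta$ be the disjoint union of a default output $0$, a set $\mathcal Y$ of at least $8e^{\epsilon s}$ secrets, and the decoys $\{\pm1\}^n$. For $y^*\in\mathcal Y$ and $B\subseteq[n]$, define functions that are affine in $w$:
$$q(0;w)=0,\qquad q(z;w)=2\sum_iz_i(w_i-1)-4R\quad(z\in\{\pm1\}^n),$$
$$q(y;w)=2R-n+\mathbf 1[y=y^*]\Big(\sum_{i\notin B}w_i-n\sum_{i\in B}w_i\Big)\quad(y\in\mathcal Y).$$
Fix a large $\beta$. Take $\pi(\theta)\propto e^{\beta q(\theta;0)}$, which does not depend on $y^*$ or $B$. Let the $i$-th row of the dataset $A(y^*,B)$ have loss $-\beta\,\partial q/\partial w_i$. The Gibbs distribution with weights $w$ is then proportional to $e^{\beta q(\theta;w)}$. The datasets $A(y^*,B)$ and $A(y^*,\emptyset)$ differ in $|B|$ rows.

**The secret must be output.** Let $B=\emptyset$, and let $w$ be $\mathbf 1$ or $\mathbf 1\pm Re_i$. Then $q(y^*;w)\ge R$, while every other output has $q\le0$. As $\beta\to\infty$, the distribution $p_A$ therefore concentrates on $y^*$. Since $q(y^*;\cdot)$ is affine, all exposures tend to $0$.

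So for large $\beta$, the conversion outputs $y^*$ on $A(y^*,\emptyset)$ with probability at least $1/2$. By (T2) and the choice of $s$, it outputs $y^*$ with probability at least $e^{-\epsilon s}/4$ on every $A(y^*,B)$ with $|B|=s$.

**Most queries hide the secret.** For $w\ge0$,
$$q(y^*;w)\le2R+\|w-\mathbf 1\|_1-n\sum_{i\in B}w_i.$$
There are two cases in which $y^*$ has negligible mass.

- If $\|w-\mathbf 1\|_1\ge7R$, the best decoy has $q=2\|w-\mathbf 1\|_1-4R\ge q(y^*;w)+R$.
- If $\|w-\mathbf 1\|_1<7R$ and $w_i\ge1/2$ for some $i\in B$, then $q(y^*;w)\le9R-n/2\le-R$.

The other secrets always have $q\le-R$. In both cases, $\mathcal Y$ has total mass at most $|\mathcal Y|e^{-\beta}$. For large $\beta$, the oracle may then answer as if $\mathcal Y$ were removed from $\Theta$. Such answers do not depend on $y^*$ or $B$.

Call every other query *revealing*. A revealing query satisfies $B\subseteq\{i:w_i<1/2\}$, and this set has at most $14R$ elements.

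Choose $y^*$ uniformly, and choose $B$ uniformly among the sets of size $s$. Consider the execution in which every answer ignores $\mathcal Y$. It is independent of $(y^*,B)$, and it agrees with the real execution until the first revealing query. Each of its queries is revealing with probability at most $(14R/n)^s$. So a conversion with at most $Q$ queries satisfies
$$\frac{e^{-\epsilon s}}4\le Q\Big(\frac{14R}n\Big)^s+\frac1{|\mathcal Y|}.$$
Since $|\mathcal Y|\ge8e^{\epsilon s}$ and $14e^\epsilon\le40$, this gives $Q\ge\frac18(n/40R)^s$. ∎
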